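\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sml}{\mathcal{S}_\mu^L(\R^d)}
\newcommand{\evar}{\mathrm{EV@R}_{1-\zeta}}

\title{The Gap Between Risk and Mean for Noisy\\ Accelerated Gradient Descent in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider accelerated gradient descent (AGD) with stepsize $\alpha\le 1/L$ and momentum $(1-\sqrt{\alpha\mu})/(1+\sqrt{\alpha\mu})$ on $\mu$-strongly convex, $L$-smooth objectives, subject to i.i.d.\ $\mathcal N(0,\sigma^2I_d)$ gradient noise. Can and G\"urb\"uzbalaban bounded the entropic value at risk (EV@R) of the stationary suboptimality by a quantity of order $d\sigma^2\sqrt{\alpha/\mu}$ for large $d$. We ask whether the risk can instead be bounded by the expected suboptimality of the objective at hand. It can for quadratics, and for gradient descent on any objective in the class: the ratio of EV@R to mean tends to one as $d\to\infty$. We show that this fails for AGD once its speed-up $A=\kappa\sqrt{\alpha\mu}$, where $\kappa=L/\mu$, exceeds an absolute constant. In every sufficiently large dimension we construct a regularized squared hinge loss whose stationary suboptimality has mean $\mathcal O(d\sigma^2/L)$, yet is $\Omega(d\sigma^2\sqrt{\alpha/\mu})$ with probability at least $1/A$. For $\alpha=\ell/L$ with fixed $\ell\in(0,1)$, large $\kappa$, confidence level $\zeta\le1/2$ and large $d$, the worst-case ratio of EV@R to mean is $\Theta(\sqrt\kappa\min\{1,\log(1/\zeta)/\log\kappa\})$. The lower bound also holds at $\alpha=1/L$.
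\end{abstract}

\section{Introduction}

A first-order method with constant parameters and persistent gradient noise does not converge to the minimizer. Its iterates settle into a stationary distribution, and its long-run accuracy is a random variable $S=f(x_\infty)-f(x_*)$. Most analyses describe $S$ through its mean. Can and G\"urb\"uzbalaban \cite{CG} argued that the mean says too little, and proposed to tune momentum methods through the entropic risk and the entropic value at risk (EV@R) of $S$. For accelerated gradient descent (AGD) under Gaussian noise and for large $d$, their Theorem~3 gives
\begin{equation}\label{eq:CG}
\evar[S]\le\frac{\sigma^2\alpha(1+\alpha L)}{2}\Big(\sqrt{\frac{d}{1-\bar\rho}}+\sqrt{2\log(1/\zeta)}\Big)^2,
\end{equation}
where $\bar\rho$ can be taken close to the noiseless rate $1-\sqrt{\alpha\mu}$. The leading term has the order
\[
\Delta:=d\sigma^2\sqrt{\alpha/\mu}
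\]
of their worst-case bound on $\E[S]$, and the confidence level enters only at lower order in $d$.

On many objectives $\E[S]$ is far smaller than $\Delta$. Since risk is meant to measure deviations from the expected suboptimality, the natural improvement of \eqref{eq:CG} would replace its leading term by the actual mean. This leads to two questions: $(i)$ ``Does a bound $\evar[S]\le K\,\E[S]+o(d)$ hold with $K=1$?'' $(ii)$ ``If not, how large must $K$ be?'' There is good reason to expect $K=1$. The objective is strongly convex, the noiseless method converges linearly from every starting point, and the noise has $d$ independent Gaussian coordinates. Indeed $K=1$ works for AGD on quadratics and for gradient descent (GD) on the whole class (Proposition~\ref{prop:conc}).

Our first contribution is a negative answer to $(i)$. Let
\[
A:=\kappa\sqrt{\alpha\mu},\qquad \kappa=L/\mu,
\]
be the factor by which the rate $1-\sqrt{\alpha\mu}$ improves on the rate $1-1/\kappa$ of GD. Suppose that $A$ exceeds an absolute constant. For all large $d$ we construct an objective with $\E[S]=\mathcal O(\Delta/A)$ on which $S=\Omega(\Delta)$ with probability at least $1/A$ (Theorem~\ref{thm:main}). Thus Markov's inequality is tight up to a constant at this threshold, however large the dimension. The result covers the family from which the risk-averse AGD of \cite{CG} is chosen for general objectives. Reducing the stepsize within this family cannot restore concentration until all but a constant factor of the acceleration is lost.

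Our second contribution answers $(ii)$. For $\alpha=\ell/L$ with fixed $\ell\in(0,1)$, large $\kappa$ and $\zeta\le1/2$, the best $K$ has order $\sqrt\kappa\min\{1,\log(1/\zeta)/\log\kappa\}$ (Theorem~\ref{thm:sharp}). In this regime, when $\zeta\le\kappa^{-1/2}$, a single objective has both the smallest mean and the largest EV@R in the class, up to constants.

The construction uses the fact that AGD dissipates more energy where the curvature is high, while the noise is the same everywhere. We let one slow coordinate decide whether the other coordinates meet high curvature, and we let their fluctuations push on that coordinate. This feedback is compatible with convexity, and it splits the stationary law between very different levels of suboptimality.

\subsection{Other Related Work}
Trade-offs between the rate and the stationary mean or variance of momentum methods are studied in \cite{Aybat,MRJ,VSL}. The closest works to ours are \cite{CG} and its continuation \cite{GSA}, which treats time-averaged suboptimality and biased noise. Both give exact formulas for quadratics and upper bounds for general objectives. To our knowledge, no earlier result shows that the stationary suboptimality of AGD can fail to concentrate as $d\to\infty$, or determines the worst-case ratio of risk to mean.

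Stationary laws are analyzed in \cite{DDB} for GD and in \cite{CGZ} for momentum methods. Altschuler and Talwar \cite{AT} prove sharp concentration for the stationary law of GD with Gaussian noise; Proposition~\ref{prop:conc} is a standard statement of this kind, included for comparison. Attia and Koren \cite{AK} show that AGD can be very sensitive to its initialization on smooth convex objectives. Goujaud, Taylor and Dieuleveut \cite{GTD} construct cycles of the heavy-ball method, and \cite{BR,Sharma} derive non-acceleration results for samplers from non-convergent heavy-ball trajectories. In our setting every noiseless trajectory converges at the accelerated rate, so the effect is created by the noise.

We borrow several ideas. The view of AGD as an oscillator with Hessian-driven damping is from \cite{Shi}, and the Lyapunov function is the classical one \cite{Nesterov,HL,CG}. That a state-dependent temperature can reshape a stationary law goes back to Landauer \cite{Landauer}. Comparing the exponential costs of entering and leaving a set is the method of Freidlin and Wentzell \cite{FW}.

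\subsubsection*{Notations and Preliminaries}
The class of $\mu$-strongly convex, $L$-smooth functions on $\R^d$ is $\Sml$, with $0<\mu<L$. The minimizer is $x_*$. We write $t_+=\max\{t,0\}$, $t_-=\max\{-t,0\}$, $a\wedge b=\min\{a,b\}$, and $D_\varphi(x,y)=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle$. Superscripts index coordinates and subscripts index iterations. The letters $c,C$ denote positive absolute constants that may change from line to line.

\subsubsection*{Organization}
Section~\ref{sec:prelim} introduces the algorithm and the risk measures. Section~\ref{sec:quad} treats quadratics and GD. Section~\ref{sec:main} contains the main results and the construction. The longer proofs are in the Appendix.

\section{Preliminaries and Background}\label{sec:prelim}

\subsection{Noisy AGD and its stationary law}
For $f\in\Sml$ and $\alpha\in(0,1/L]$, put $s=\sqrt{\alpha\mu}$ and $\ell=\alpha L$, so that $A=\ell/s$. Noisy AGD is the iteration
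\begin{equation}\label{eq:agd}
y_k=x_k+\beta v_k,\qquad x_{k+1}=y_k-\alpha\big(\nabla f(y_k)+w_{k+1}\big),\qquad \beta=\frac{1-s}{1+s},
\end{equation}
where $v_k=x_k-x_{k-1}$. Its state is $z_k=(x_k,x_{k-1})$. We write $\eta=1-\beta\le2s$. Noisy GD is \eqref{eq:agd} with $\beta$ replaced by $0$. The following assumption holds throughout.

\begin{assump}
The vectors $w_k$ are i.i.d.\ $\mathcal N(0,\sigma^2I_d)$ with $\sigma>0$, and are independent of $z_0$.
\end{assump}

Replacing $x$ by $x/(\alpha\sigma)$ and $f$ by $f/(\alpha\sigma^2)$ gives \emph{normalized units}, in which $\alpha=\sigma=1$, $\mu=s^2$, $L=\ell$ and $\Delta=d/s$. The next two lemmas, the construction and the Appendix use these units. The first lemma is the usual Lyapunov inequality, with two dissipation terms retained.

\begin{lemma}\label{lem:step}
Let $\varphi$ be $s^2$-strongly convex and $\ell'$-smooth with $\ell'\le1$ and minimizer $x_*$. Define
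\[
V_\varphi(x,v)=\varphi(x)-\varphi(x_*)+\tfrac12\|s(x-x_*)+(1-s)v\|^2 .
\]
Let $y=x+\beta v$, $g=\nabla\varphi(y)$ and $x^+=y-g-\xi$. Write $V=V_\varphi(x,v)$ and $V^+=V_\varphi(x^+,x^+-x)$. There is a vector $\psi$, not depending on $\xi$, such that $\|\psi\|^2\le4(1-s)V$ and
\begin{equation}\label{eq:step}
V^+\le(1-s)V-(1-s)D_\varphi(x,y)-\tfrac{1-\ell'}2\|g\|^2+\langle\psi,\xi\rangle+\|\xi\|^2 .
\end{equation}
In particular,
\begin{equation}\label{eq:sqrt}
\sqrt{V^+}\le\sqrt{(1-s)V}+\|\xi\|.
\end{equation}
\end{lemma}

The second lemma is a variant of \cite[Proposition 3]{CG}.

\begin{lemma}\label{lem:stat}
The chain $z_k$ has a unique stationary law $\pi$, to which it converges in total variation from every initial state. Moreover $\E_\pi[e^{sV_f/4}]\le e^d$. Hence the set $G=\{V_f\le8d/s\}$ satisfies $\pi(G^c)\le e^{-d}$.
\end{lemma}

\subsection{Entropic risk and entropic value at risk}
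Let $S=f(x_\infty)-f(x_*)$, where $x_\infty$ has the stationary law of $x_k$. For $\theta>0$ and $\zeta\in(0,1)$ we set, following \cite{Javid,CG},
\[
\mathbf r_{\sigma^2}(\theta)=\frac{2\sigma^2}{\theta}\log\E\big[e^{\theta S/(2\sigma^2)}\big],\qquad
\evar[S]=\inf_{t>0}\frac1t\log\frac{\E[e^{tS}]}{\zeta}.
\]
Both quantities are at least $\E[S]$.

\section{Quadratic objectives and gradient descent}\label{sec:quad}

When two runs driven by the same noise contract towards each other, risk is a lower-order correction to the mean.

\begin{proposition}\label{prop:conc}
Let $\alpha\le1/L$. Consider either noisy AGD on a quadratic $f\in\Sml$, or noisy GD on any $f\in\Sml$. Then
\[
\sqrt{\evar[S]}\le\sqrt{\E[S]}+2\sigma\sqrt{\log(3/\zeta)/\mu},\qquad \E[S]\ge\mu\alpha^2\sigma^2d/2 .
\]
Consequently $\evar[S]/\E[S]\to1$ as $d\to\infty$, uniformly in $f$.
\end{proposition}

The proof is in Appendix~\ref{app:quad}.

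\section{Main results for strongly convex smooth objectives}\label{sec:main}

Our main theorem shows that the conclusion of Proposition~\ref{prop:conc} fails for AGD on general objectives.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,A_0>0$ with the following property. Let $\alpha\le1/L$ satisfy $A\ge A_0$, and let $p\in(0,1)$. For every $d\ge d_0(\kappa,\alpha L,p)$ and every $\sigma>0$, there is $f\in\Sml$ on which the stationary suboptimality of noisy AGD satisfies
\[
\Prob\{S\ge c\Delta\}\ge p\qquad\text{and}\qquad \E[S]\le C\Big(\frac{d\sigma^2}{L}+p\Delta\Big).
\]
The function $f$ is the sum of a diagonal quadratic and $2(d-1)$ squared hinge functions.
\end{theorem}

Since $\Delta/A=d\sigma^2/L$, the choice $p=1/A$ balances the two terms in the mean.

\begin{corollary}\label{cor:risk}
Take $p=1/A$ in Theorem~\ref{thm:main}. Then $\E[S]\le2C\Delta/A$, while for all $\zeta\in(0,1)$ and $\theta>0$,
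\[
\evar[S]\ge c\Delta\min\Big\{1,\frac{\log(1/\zeta)}{\log A}\Big\},\qquad
\mathbf r_{\sigma^2}(\theta)\ge c\Delta-\frac{2\sigma^2}{\theta}\log A .
\]
\end{corollary}

\begin{proof}
For $t>0$ and $q\in[0,1]$ we have $\E[e^{tS}]\ge\max\{1,pe^{tc\Delta}\}\ge p^qe^{qtc\Delta}$. The choice $q=1$ gives the second bound. The choice $q=\min\{1,\log(1/\zeta)/\log A\}$ has $p^q\ge\zeta$ and gives the first.
\end{proof}

The next result shows that this gap has the largest possible order when the stepsize is a fixed fraction of $1/L$.

\begin{theorem}\label{thm:sharp}
Fix $\ell\in(0,1)$ and let $\alpha=\ell/L$. There are constants $c_\ell,C_\ell,\kappa_\ell>0$ such that, for $\kappa\ge\kappa_\ell$, $\zeta\in(0,1/2]$ and $d\ge d_0(\kappa,\ell,\zeta)$, noisy AGD satisfies
\[
c_\ell\sqrt\kappa\min\Big\{1,\frac{\log(1/\zeta)}{\log\kappa}\Big\}
\le\sup_{f\in\Sml}\frac{\evar[S]}{\E[S]}\le
C_\ell\sqrt\kappa\min\Big\{1,\frac{\log(1/\zeta)}{\log\kappa}\Big\}.
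\]
The lower bound also holds for $\ell=1$.
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. It shows along the way that every $f\in\Sml$ has $\E[S]\ge(1-\ell)^2\alpha\sigma^2d/16$, and $\evar[S]\le8\Delta$ for $d\ge\log(1/\zeta)$. So for fixed $\ell<1$ and $\zeta\le\kappa^{-1/2}$, the objective of Corollary~\ref{cor:risk} attains both extremes up to constants.

\begin{remark}[Scope]
The results concern the stationary law, and we make no claim about the number of iterations needed to approach it. The constants are not optimized. One scalar parameter of $f$ is chosen by the intermediate value theorem and depends on $d$. We do not prove the upper bound of Theorem~\ref{thm:sharp} at $\ell=1$, where our lower bound on the mean degenerates.
\end{remark}

\subsection{The construction}
Let $n=d-1$ and $x=(x^0,x^1,\dots,x^n)$. We use two absolute constants $j\in(0,1]$ and $J\ge3/j$. First $j$ is chosen small, then $J$ large, and then $A_0$ large. Note that $A\ge A_0$ makes both $s\le1/A$ and $s/\ell=1/A$ small. For a parameter $\omega\in[J^{-2},56J]$, put
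\[
\Lambda=\ell/4,\qquad \bar J=J(1+s/\Lambda)\in[J,2J],\qquad u_*=\bar J\omega,
\]
and define the affine functions
\[
u(x)=\frac{s^{3/2}}{\sqrt n}\,x^0,\qquad Z(u)=\omega-J(u-u_*),\qquad r^i(x)=x^i-\frac{Z(u(x))}{s}.
\]
With $u=u(x)$ and $r^i=r^i(x)$, the objective is
\begin{equation}\label{eq:f}
f_\omega(x)=\frac{s^2}{2}(x^0)^2+\sum_{i=1}^n\Big[\frac s2(x^i)^2+\frac1{2s}\big(sx^i-ju\big)_+^2+\frac1{2\Lambda}\big(Z(u)-\Lambda r^i\big)_+^2\Big].
\end{equation}
It is $s^2$-strongly convex. Its smoothness constant is at most $s+s(1+j^2s)+\Lambda(1+\bar J^2s)$, which is at most $\ell$ for large $A_0$. We check in Appendix~\ref{app:apriori} that the minimizer is given by $u=u_*$ and $x^i=\omega/s$.

We call $u$ the \emph{piston} and $x^1,\dots,x^n$ the \emph{particles}. The last term in \eqref{eq:f} is a stiff \emph{floor} under each particle, which drops quickly as $u$ increases. The term before it is a soft \emph{ceiling}, through which the particles push $u$ upwards. Informally, there are two regimes. If $u$ is near $u_*$, the particles rest on the floor, lose their energy to its high curvature, and rarely reach the ceiling. If $u$ is well above $u_*$, the floor is out of reach, the particles oscillate widely, and their pressure on the ceiling keeps $u$ large.

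To make this precise, define
\[
\delta=\frac{\omega}{8J},\qquad B=\{z_k:\ |u(x_k)-u_*|\ge\delta\},
\]
and let $\pi_\omega$ be the stationary law for $f_\omega$. The following two propositions are proved in Appendices~\ref{app:hot} and~\ref{app:cold}.

\begin{proposition}\label{prop:hot}
One can choose $j$ and $J$ so that the following holds for large $A_0$. If $\omega=J^{-2}$, then $\pi_\omega(B)\to1$ as $d\to\infty$ with $s$ and $\ell$ fixed.
\end{proposition}

\begin{proposition}\label{prop:cold}
With these $j$ and $J$, for large $A_0$ and $d\ge d_0(s,\ell)$, every $\omega\in[J^{-2},56J]$ satisfies
\[
\E[S]\le Cd\Big(\frac1\ell+\frac{\pi_\omega(B)}{s}\Big).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $f_\omega$ is $s^2$-strongly convex,
\begin{equation}\label{eq:lowS}
f_\omega(x)-f_\omega(x_*)\ge n\,(u(x)-u_*)^2/(2s).
\end{equation}
For $\omega=56J$ we have $\delta=7$. Then $B\cap G=\emptyset$ by \eqref{eq:lowS}, so $\pi_\omega(B)\le e^{-d}$.

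For fixed $d$, the map $\omega\mapsto\pi_\omega(B)$ is continuous. Indeed, the laws $\pi_\omega$ are tight by Lemma~\ref{lem:stat}, and the update is jointly continuous in $\omega$ and the state. Hence every weak limit of $\pi_{\omega'}$ as $\omega'\to\omega$ is stationary for $f_\omega$, and equals $\pi_\omega$ by uniqueness. Also $u_*$ and $\delta$ are continuous in $\omega$, and $u(x_\infty)$ has a density.

By Proposition~\ref{prop:hot} and the intermediate value theorem, for all large $d$ there is $\omega$ with $\pi_\omega(B)=p$. Since $\delta\ge1/(8J^3)$, \eqref{eq:lowS} gives $S\ge cd/s$ on $B$. Proposition~\ref{prop:cold} bounds the mean. Multiplying by $\alpha\sigma^2$ returns to the original units.
\end{proof}

\section{Conclusion}
For quadratics and for GD, the mean determines the stationary EV@R to leading order in the dimension. For AGD with more than a constant speed-up it does not, so the leading term of \eqref{eq:CG} cannot be replaced by the actual mean. For stepsizes $\ell/L$ with fixed $\ell<1$ we found the order of the factor that is lost. The sharp order at $\alpha=1/L$, and for the other generalized momentum methods of \cite{CG}, remains open.

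\appendix

\section{Proofs of Section~\ref{sec:prelim}}

\subsection{Proof of Lemma~\ref{lem:step}}
Assume $x_*=0$ and $\varphi(0)=0$. Let $m=sx+(1-s)v$, and let bars denote the updated quantities for $\xi=0$. Then $\bar m=m^\circ-g$, where
\[
m^\circ=sx+\beta v=(1-s)m+s(sy)=sy+(1-s)(y-x).
\]
Convexity of the square, strong convexity and smoothness give, in turn,
\begin{align*}
\tfrac12\|\bar m\|^2&\le\tfrac{1-s}2\|m\|^2+\tfrac{s^3}2\|y\|^2-\langle g,m^\circ\rangle+\tfrac12\|g\|^2,\\
\langle g,m^\circ\rangle&\ge s\big(\varphi(y)+\tfrac{s^2}2\|y\|^2\big)+(1-s)\big(\varphi(y)-\varphi(x)+D_\varphi(x,y)\big),\\
\varphi(\bar x)&\le\varphi(y)-(1-\ell'/2)\|g\|^2 .
\end{align*}
Together they prove \eqref{eq:step} for $\xi=0$. In general $x^+=\bar x-\xi$ and $m^+=\bar m-\xi$. Hence $V^+\le\bar V+\langle\psi,\xi\rangle+\|\xi\|^2$ with $\psi=-\nabla\varphi(\bar x)-\bar m$, and $\|\psi\|^2\le4\bar V\le4(1-s)V$. \qed

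\subsection{Proof of Lemma~\ref{lem:stat}}
Let $t=s/4$. Integrating \eqref{eq:step} against the Gaussian density gives
\[
\E\big[e^{tV^+}\mid z_k\big]\le(1-2t)^{-d/2}\exp\Big(\frac{t(1-s)V}{1-2t}\Big)\le e^{sd/2}\,e^{(1-s/2)tV}.
\]
Start the chain at the minimizer. By Jensen's inequality and induction, $\E[e^{tV_f}]\le e^d$ at all times. Since $V_f$ is coercive and the chain is Feller, the Krylov--Bogolyubov argument yields a stationary law with the same bound.

Doob's theorem (see \cite{KS}) states that if a chain has a stationary law and its $m$-step transition laws are mutually equivalent for some $m$, then that law is unique and is the total variation limit from every state. It applies here because the two-step transition density is positive on $\R^{2d}$. The bound on $\pi(G^c)$ is Markov's inequality. \qed

\section{Proofs of Section~\ref{sec:quad}}\label{app:quad}
We prove Proposition~\ref{prop:conc}. Start at the minimizer and let $X_k=(f(x_k)-f(x_*))^{1/2}$. In both cases $X_k$ is a $(1/s)$-Lipschitz function of $(w_1,\dots,w_k)$. For AGD on a quadratic, apply \eqref{eq:sqrt} to the difference of two runs and use Cauchy--Schwarz; this gives the constant $s^{-1/2}$. For GD, the map $x\mapsto x-\nabla f(x)$ is a $(1-s^2)$-contraction and $(f-f(x_*))^{1/2}$ is $1$-Lipschitz. The contraction also gives convergence of GD to a unique stationary law.

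Gaussian concentration \cite[Theorem 5.6]{BLM} gives $\Prob\{|X_k-\E X_k|>t\}\le2e^{-s^2t^2/2}$. Hence $\E\exp(s^2(X_k-\E X_k)^2/4)\le3$. By uniform integrability and Fatou's lemma, the same holds for the limit $X=\sqrt S$. For $t>0$,
\[
S\le(1+t)\E[S]+(1+1/t)(X-\E X)^2,
\]
and therefore $\evar[S]\le(1+t)\E[S]+4(1+1/t)s^{-2}\log(3/\zeta)$. Optimizing over $t$ proves the first claim. The second follows from strong convexity, since $x_{k+1}$ has conditional covariance $I_d$. \qed

\section{Proofs of Section~\ref{sec:main}}
We write $C'$ for constants that may depend on $s$, $\ell$ and $J$, but not on $d$ or $\omega$. In Appendices~\ref{app:apriori} and~\ref{app:hot}, the constants $c,C$ do not depend on $j$ or $J$.

\subsection{The piston equation and a priori bounds}\label{app:apriori}
Let $u_k=u(y_k)$. The ceiling and floor forces on particle $i$ are
\[
q_k^i=(sy_k^i-ju_k)_+,\qquad F_k^i=\big(Z(u_k)-\Lambda r^i(y_k)\big)_+ .
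\]
Let $Q_k$ and $\Phi_k$ be their averages over $i$, and let $P_k=jQ_k+\bar J\Phi_k\ge0$ be the pressure. Differentiating \eqref{eq:f} gives
\begin{align}
x_{k+1}^i&=y_k^i-(sy_k^i+q_k^i-F_k^i)-w_{k+1}^i,\label{eq:part}\\
u(x_{k+1})&=u_k-s^2(u_k-P_k)-s^{3/2}n^{-1/2}w_{k+1}^0 .\label{eq:pist}
\end{align}
At $u=u_*$, $x^i=\omega/s$ we have $q^i=0$, $F^i=\omega$ and $P=u_*$. So this point is the minimizer.

Put $a_k=u(x_k)$ and $b_k=(a_k-(1-s)a_{k-1})/s$. Then \eqref{eq:pist} becomes
\begin{equation}\label{eq:ab}
b_{k+1}=(1-s)b_k+sP_k-\sqrt{s/n}\,w^0_{k+1},\qquad a_{k+1}=(1-s)a_k+sb_{k+1},\qquad u_k=\frac{a_k+sb_k}{1+s}.
\end{equation}
The hinge terms are convex, so with $m^i=sx_k^i-\omega+(1-s)v_k^i$,
\[
\frac{2s}{n}V_f\ge(a_k-u_*)^2+(b_k-u_*)^2+\frac1n\sum_{i=1}^n\big[(sx_k^i-\omega)^2+s(m^i)^2\big].
\]
The left side is at most $32$ on $G$. Thus, for $z_k\in G$,
\begin{equation}\label{eq:G}
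|a_k-u_*|,\ |b_k-u_*|,\ |u_k-u_*|\le6,\qquad \frac1n\sum_{i=1}^n\big[(sx_k^i-\omega)^2+s(v_k^i)^2\big]\le C,
\end{equation}
and $|u_k-a_k|\le12s$. Also
\begin{equation}\label{eq:du}
a_{k+1}-a_k=s(b_{k+1}-a_k),\qquad u_{k+1}-u_k=\frac{s}{1+s}(2b_{k+1}-a_k-b_k).
\end{equation}
If $z_k,z_{k+1}\in G$, these increments are at most $12s$ and $24s$ in absolute value.

\subsection{Proof of Proposition~\ref{prop:hot}}\label{app:hot}
Here $\omega=J^{-2}$, so $0<u_*\le2/J\le1$ and $Z(u)\le3-Ju$. We divide time into blocks of $N=\lfloor1/s\rfloor$ steps. For small $s$ we have $sN\ge1/2$ and $(1-s)^N\in[1/3,1/2]$.

We first show that the pressure is bounded below once the floor is out of reach.

\begin{lemma}\label{lem:press}
There are absolute constants $j,h,K,c_0>0$ such that the following holds for $J\ge3/j$ and large $A$. Put $\tau=(K+4)/J$. From any initial state, the event
\[
z_0,\dots,z_N\in G,\qquad u_0,\dots,u_{N-1}\ge\tau,\qquad \textstyle\sum_{k<N}P_k<hN
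\]
has probability at most $C'e^{-c_0n}$.
\end{lemma}

\begin{proof}
On this event the piston path lies in the compact set
\[
\mathcal U=\{(u_0,\dots,u_N):\ |u_k|\le7,\ |u_{k+1}-u_k|\le24s\}.
\]

\emph{Step 1: one particle without the floor.} Fix a deterministic path in $\mathcal U$, and let a particle follow \eqref{eq:part} with $F=0$. Write
\[
Y_k=sy_k,\qquad q_k=(Y_k-ju_k)_+,\qquad g_k=Y_k+q_k,\qquad e_k=\tfrac12(sv_k^2+Y_k^2+q_k^2).
\]
By \eqref{eq:G}, there is an absolute $C_0$ such that at least half of the particles have $e_0\le C_0$ whenever $z_0\in G$. Assume $e_0\le C_0$. We have
\begin{equation}\label{eq:incr}
v_{k+1}-v_k=-\eta v_k-g_k-w_{k+1},\qquad y_{k+1}-y_k=v_k+(1+\beta)(v_{k+1}-v_k).
\end{equation}
The function $(Y^2+(Y-ju)_+^2)/2$ of $(Y,u)$ has the Lipschitz gradient $(g,-jq)$. When we expand $e_{k+1}$, the terms $sg_kv_k$ cancel, leaving
\[
\frac{e_{k+1}-e_k}{s}=\frac{w_{k+1}^2}{2}-\beta(v_k+g_k)w_{k+1}+R_k,\qquad |R_k|\le C\big(e_k+\sqrt{e_k}+s+sw_{k+1}^2\big).
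\]
So for small $s$, conditionally on the past,
\[
s(\tfrac14-Ce_k)\le\E[e_{k+1}-e_k]\le Cs(1+e_k),\qquad \E[(e_{k+1}-e_k)^2]\le Cs(1+e_k^2).
\]
Iterating gives $\E[e_k^2]\le C$ for $k\le N$, and $\E[e_k]\ge c$ for $N/2\le k\le N$. Moreover $(1+Cs)^{-k}(1+e_k)$ is a supermartingale, so
\begin{equation}\label{eq:max}
\Prob\{\max\nolimits_{k\le N}|Y_k|>K\}\le C/K^2 .
\end{equation}

Write $\langle X\rangle=N^{-1}\sum_{k<N}\E[X_k]$. We sum the first identity in \eqref{eq:incr}, and also the identity
\begin{equation}\label{eq:virial}
x_kv_{k+1}-x_{k-1}v_k=v_k^2-x_k(\eta v_k+g_k+w_{k+1}).
\end{equation}
Since $\E[v_k^2]\le C/s$ and $\E[x_k^2]\le C/s^2$, we obtain
\[
\langle g\rangle=\mathcal O(\sqrt s),\qquad \langle sv^2\rangle=\langle Yg\rangle+\mathcal O(\sqrt s).
\]
As $q\le Y_++7j$, the second relation gives $c\le\langle e\rangle\le C(\langle Y^2\rangle+j+\sqrt s)$. Hence $\langle Y^2\rangle\ge c$ for small $j$ and $s$. H\"older's inequality and $\langle Y^4\rangle\le C$ then give $\langle|Y|\rangle\ge c$. Since
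\[
|Y|=2Y_++q-g\le3Y_++7j-g,
\]
the first relation gives $\langle Y_+\rangle\ge c$ for small $j$ and $s$.

By the Paley--Zygmund inequality and \eqref{eq:max}, there are absolute constants $p_1\in(0,1)$ and $K$ such that, with probability at least $p_1$,
\begin{equation}\label{eq:good}
\max_{k\le N}|Y_k|\le K\qquad\text{and}\qquad \frac1N\sum_{k<N}(Y_k)_+\ge p_1 .
\end{equation}
These constants work for all sufficiently small $j$. We fix such a $j$ with $7j\le p_1/4$.

\emph{Step 2: all particles.} For fixed noise and initial state, the floor-free trajectory is a $C'$-Lipschitz function of the piston path. So there is a net in $\mathcal U$, of size at most $C'$, such that moving to the nearest net path changes each $Y_k$ by at most $p_1/4$.

Fix $z_0\in G$. For each net path, the floor-free copies of the particles are independent. By Hoeffding's inequality and a union bound, except with probability $C'e^{-p_1^2n/4}$, every net path has at least $p_1n/4$ copies satisfying \eqref{eq:good}.

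Now take the net path nearest to the actual piston path, and drive these copies by the actual path. They satisfy $|Y_k|\le K+1$ and $N^{-1}\sum_kq_k\ge p_1/2$. If $u_k\ge\tau$, then $Z(u_k)\le-(K+1)$. The floor force vanishes whenever $Y_k\ge(1+s/\Lambda)Z(u_k)$, so by induction on $k$ these copies coincide with the true particles. Therefore $N^{-1}\sum_kP_k\ge h:=jp_1^2/8$.
\end{proof}

We next compare the probabilities of entering and leaving the set
\[
\mathcal H=\{z_k:\ a_k\ge h/100,\ b_k\ge h/100\}.
\]
Take $J$ so large that $\tau\le h/500$, and set $T=2+\lceil4\log(7/\tau)\rceil$. Run the stationary chain for $T$ blocks. By \eqref{eq:ab},
\[
b_k=(1-s)^kb_0+\nu_k+\Pi_k,\qquad \Pi_k=s\sum_{l<k}(1-s)^{k-1-l}P_l\ge0,
\]
where $\nu_0=0$ and $\nu_{k+1}=(1-s)\nu_k-\sqrt{s/n}\,w^0_{k+1}$. Each $\nu_k$ is a centered Gaussian with variance at most $1/n$.

Let $\mathcal F$ be the event that some $z_k$ with $k\le TN$ is outside $G$, or that some $\nu_k$ with $k\le TN$ is below $-h/1000$, or that the event of Lemma~\ref{lem:press} occurs in some block. Then
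\[
\Prob(\mathcal F)\le C'e^{-c_1n},
\]
where $c_1>0$ does not depend on $J$. Outside $\mathcal F$, the following implication holds:
\begin{equation}\label{eq:impl}
a_k,b_k\ge\tau\text{ throughout a block}\quad\Longrightarrow\quad \Pi_k\ge h/18\text{ throughout the next block},
\end{equation}
with endpoints included. Indeed $\Pi_k\ge s(1-s)^{2N}hN$ there.

\emph{Leaving $\mathcal H$.} Suppose that $z_0\in\mathcal H$ and $\mathcal F$ does not occur. In the first block $b_k\ge h/300-h/1000\ge h/500$, and hence $a_k\ge h/500$. By \eqref{eq:impl} and induction, in all later blocks $b_k\ge h/18-h/1000\ge h/20$ and $a_k\ge h/500$. Averaging over the last block gives $a_{TN}\ge h/40$. Thus $z_{TN}\in\mathcal H$.

\emph{Entering $\mathcal H$.} Let $\Omega$ be the event that
\[
\nu_k\ge4\tau\big(1-(1-s)^k\big)-\tau\qquad\text{for all }k\le TN .
\]
It is independent of $z_0$. If the mean of each $w_k^0$ is shifted to $-4\tau\sqrt{sn}$, then $\Omega$ has probability at least $1/2$ for large $n$. The likelihood ratio of this shift has second moment at most $e^{16T\tau^2n}$. By Cauchy--Schwarz,
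\[
\Prob(\Omega)\ge\tfrac14e^{-16T\tau^2n}.
\]
On $\Omega\setminus\mathcal F$ we have $a_0,b_0\ge-6$. Therefore
\[
b_k\ge3\tau-7(1-s)^k+\Pi_k,\qquad a_k\ge3\tau-7(1+sk)(1-s)^k,
\]
the second bound by induction. For $k\ge(T-2)N$, the choice of $T$ gives $7(1+sk)(1-s)^k\le14e^{-sk/2}\le2\tau$. So $a_k\ge\tau$ and $b_k\ge\tau+\Pi_k$ in the last two blocks. By \eqref{eq:impl}, $b_k\ge h/18$ in the last block, and hence $a_{TN}\ge h/36$. Thus $z_{TN}\in\mathcal H$.

\emph{Comparison.} By stationarity,
\[
\pi_\omega(\mathcal H^c)\Prob(\Omega)-\Prob(\mathcal F)\le\Prob\{z_0\notin\mathcal H,\ z_{TN}\in\mathcal H\}
=\Prob\{z_0\in\mathcal H,\ z_{TN}\notin\mathcal H\}\le\Prob(\mathcal F).
\]
Since $T\tau^2\to0$ as $J\to\infty$, we can fix an absolute $J\ge3/j$ with $\tau\le h/500$ and $16T\tau^2<c_1$. Then $\pi_\omega(\mathcal H^c)\to0$ as $n\to\infty$. Finally $u_*+\delta\le3/J\le h/100$, so $\mathcal H\subset B$. \qed

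\subsection{Proof of Proposition~\ref{prop:cold}}\label{app:cold}
Now $j$ and $J$ are absolute constants, and $c\le\omega\le C$. Terms written $o(1)$ vanish as $d\to\infty$, uniformly in $\omega$, for fixed $s$ and $\ell$. By Lemma~\ref{lem:stat} and Cauchy--Schwarz, a quantity bounded by $C'(1+V_f/n)$ contributes $o(1)$ to a stationary expectation on the event that $z_k$ or $z_{k+1}$ is outside $G$. This applies to all the averages below.

\medskip\noindent\emph{Step 1: the frame of the floor.}
Let $\mathcal J=[u_*-4\delta,u_*+4\delta]$. For $u\in\mathcal J$ we have $Z(u)\in[\omega/2,3\omega/2]$ and $ju\ge jJ\omega/2\ge Z(u)$. For such $u$, define $\varphi_u$ by $\varphi_u(0)=0$ and
\[
\varphi_u'(r)=(\Lambda r)\wedge Z(u)+sr+\big(sr+Z(u)-ju\big)_+ .
\]
This function is $s$-strongly convex and $2\Lambda$-smooth, with minimizer $0$. Put $r_0=\omega/(2\Lambda)$. Then
\begin{equation}\label{eq:phi}
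\varphi_u''\ge\Lambda\text{ a.e.\ on }(-\infty,r_0],\qquad \varphi_u'\ge\omega/2\text{ on }[r_0,\infty),\qquad |\varphi_u(r)-\varphi_{u'}(r)|\le C|u-u'||r|.
\end{equation}
When $u=u(x)\in\mathcal J$, substitution in \eqref{eq:f} gives
\begin{equation}\label{eq:split}
f_\omega(x)-f_\omega(x_*)=\frac{n(1+J\bar J)}{2s}(u-u_*)^2+\sum_{i=1}^n\varphi_u(r^i(x)).
\end{equation}
If $u_k\in\mathcal J$, then \eqref{eq:part} and \eqref{eq:pist} show that $r^i$ makes an AGD step:
\begin{equation}\label{eq:r}
r^i(x_{k+1})=r^i(y_k)-\varphi_{u_k}'(r^i(y_k))-\varepsilon-\xi,
\end{equation}
where $\varepsilon=Js(u_k-P_k)$ and $\xi=w^i_{k+1}+J\sqrt{s/n}\,w^0_{k+1}$.

Let $\hat u_k$ be the projection of $u_k$ on $\mathcal J$. Define
\[
V_k^i=V_{\varphi_{\hat u_k}}\big(r^i(x_k),\ r^i(x_k)-r^i(x_{k-1})\big),
\]
and let $\bar V_k$ be its average over $i$. On $G$, \eqref{eq:G} shows that $Z(a_k)$ and $Z(u_k)$ are bounded by $C$. It also shows that the averages of $s\,r^i(x_k)^2$ and $(r^i(x_k)-r^i(x_{k-1}))^2$ are at most $C/s$. So is the average of $\Lambda\,r^i(x_k)_-^2$, because $f_\omega(x_k)\le Cn/s$ and $\Lambda r_-\le(Z-\Lambda r)_++|Z|$. Consequently,
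\begin{equation}\label{eq:onG}
\bar V_k\le C/s,\qquad Q_k\le C,\qquad P_k\le C/\sqrt s,\qquad |\varepsilon|\le C\sqrt s\qquad\text{on }G.
\end{equation}

\medskip\noindent\emph{Step 2: dissipation on the floor.}
In Steps 2 and 3 we condition on $z_k\in G$ with $u_k\in\mathcal J$, and fix a particle. We write $x,y,v,V$ for $r^i(x_k)$, $r^i(y_k)$, $r^i(x_k)-r^i(x_{k-1})$ and $V_k^i$. We put $g=\varphi_{u_k}'(y)$ and mark time $k+1$ by a plus sign. Let $\Upsilon=1+\xi^2+(w^0_{k+1})^2$. For small $s$ we have $v^2\le3V$, and hence $g^2\le C\Lambda V$.

Define
\[
I(x,y)=\tfrac\Lambda2(x\wedge r_0-y\wedge r_0)^2 .
\]
By \eqref{eq:phi}, $I\le D_{\varphi_{u_k}}(x,y)$. Also $I\le\Lambda v^2/2\le V$.

Apply Lemma~\ref{lem:step} to \eqref{eq:r}, with $\ell'=1/2$. The term $\psi\varepsilon$ is at most $C\sqrt{sV}\le sV/4+C$. We must then change the potential from $\varphi_{u_k}$ to $\varphi_{\hat u_{k+1}}$. By \eqref{eq:ab}, \eqref{eq:du} and \eqref{eq:onG}, $|u_{k+1}-u_k|\le Cs(1+|w^0_{k+1}|)$. So, by \eqref{eq:phi} and \eqref{eq:sqrt}, this change costs at most
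\[
C(1+|w^0_{k+1}|)\,s|x^+|\le C(1+|w^0_{k+1}|)\sqrt s\,\big(\sqrt V+|\varepsilon+\xi|\big)\le sV/4+C\Upsilon .
\]
For $\tilde V=V-I/2\in[V/2,V]$ we obtain
\begin{equation}\label{eq:Vt}
\tilde V^+-\tilde V\le-\tfrac s2V-\tfrac14(g^2+I+I^+)+\psi\xi+C\Upsilon,\qquad |\psi|\le2\sqrt V .
\end{equation}

Suppose that $y\le r_0$. Then $|g|\ge\Lambda|y|$, so $\Lambda V\le C(g^2+\Lambda v^2)$. If $v\ge0$, then $x\le y\le r_0$ and $I=\Lambda\beta^2v^2/2$. If $v<0$, then $I(y,y+\beta^2v)=\Lambda\beta^4v^2/2$, while
\[
(x^+,y^+)=(y,\ y+\beta^2v)-(g+\varepsilon+\xi)\,(1,\ 1+\beta).
\]
Since $\sqrt I$ is Lipschitz, this gives $\Lambda v^2\le C(I^++g^2+\Upsilon)$. In both cases $\Lambda V\le C(g^2+I+I^++\Upsilon)$. Hence \eqref{eq:Vt} implies
\begin{equation}\label{eq:diss}
\tilde V^+-\tilde V\le-\tfrac s2V-c_2\Lambda V\,\one_{\{y\le r_0\}}+\psi\xi+C\Upsilon
\end{equation}
for an absolute constant $c_2>0$.

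\medskip\noindent\emph{Step 3: a drift inequality.}
Away from the floor little energy is lost, but the velocity decreases steadily. We combine the two effects. For absolute constants $K_0\ge4$ and $c_3\le1/50$, to be chosen, let
\[
W=(K_0+\Lambda\tilde V)^{1/2},\qquad U=W+c_3\Lambda v .
\]
Since $\Lambda|v|\le1.3\,W$, we have $W/2\le U\le2W$. By concavity of the square root, \eqref{eq:diss} and \eqref{eq:r}, we have $U^+\le U+\Lambda X$, where
\[
X=\frac{-\frac s2V-c_2\Lambda V\one_{\{y\le r_0\}}+\psi\xi+C\Upsilon}{2W}-c_3(\eta v+g+\varepsilon+\xi).
\]
Because $|\psi|/W\le C/\sqrt\Lambda$, the centered variable $M=\Lambda(X-\E X)$ satisfies $\E[M^2]+\E[|M|^3]\le C\Lambda$.

Suppose that $\Lambda V\ge K_0$, so that $W^2\le2\Lambda V$. We have $g\ge\omega/2$ for $y>r_0$, and $|g|\le CW$ always. Therefore
\[
\E X\le-\frac{sW}{8\Lambda}+\frac CW+c_3\Big(\frac{2.6\,sW}{\Lambda}+|\varepsilon|-\frac\omega2\Big)+\Big(Cc_3-\frac{c_2}4\Big)W\,\one_{\{y\le r_0\}},
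\]
where $C$ depends on neither $c_3$ nor $K_0$. Choose $c_3$ so that the last bracket is negative. Then choose $K_0$ and $A_0$ so that $C/\sqrt{K_0}+c_3|\varepsilon|\le c_3\omega/4$. Since $s/\Lambda=4/A$, this gives
\[
\E X\le-c_4(1+U/A)
\]
for an absolute $c_4\in(0,1/2]$. If instead $\Lambda V<K_0$, then $U\le C$ and $\E X\le C$.

Let $\Gamma$ vanish on $(-\infty,0]$ and satisfy $\Gamma''(t)=6(t_+\wedge A)$. It is convex and nondecreasing, and for $t\ge0$,
\[
\Gamma(t)\le3At^2,\qquad \Gamma'(t)\ge3t(t\wedge A),\qquad \E\,\Gamma(t+M)\le\Gamma(t)+C\Lambda(1+t).
\]
The last bound is Taylor's formula, as $\Gamma''$ is $6$-Lipschitz.

When $\Lambda V\ge K_0$, apply it at $t=U-c_4\Lambda(1+U/A)\in[U/2,U]$. By convexity,
\[
\Gamma(t)-\Gamma(U)\le-c_4\Lambda(1+U/A)\,\Gamma'(U/2)\le-c\Lambda U^2 .
\]
When $\Lambda V<K_0$, apply it at $t=U+C\Lambda\le C$. In both cases,
\begin{equation}\label{eq:drift}
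\E\,\Gamma(U^+)-\Gamma(U)\le C\Lambda-c\Lambda^2V .
\end{equation}

\medskip\noindent\emph{Step 4: the energy of the particles.}
Let $\bar\Gamma_k$ be the average of $\Gamma(U)$ over the particles at time $k$. It is defined at every state, and $\bar\Gamma_k\le CA(1+\Lambda\bar V_k)$. Let $\chi:\R\to[0,1]$ be $C$-Lipschitz, equal to $1$ within distance $2\delta$ of $u_*$, and equal to $0$ beyond distance $3\delta$. For the stationary chain,
\[
0=\E\big[\chi(a_0)(\bar\Gamma_1-\bar\Gamma_0)\big]+\E\big[(\chi(a_1)-\chi(a_0))\,\bar\Gamma_1\big].
\]
We may assume $12s\le\delta$. If $z_0\in G$ and $\chi(a_0)>0$, then $u_0\in\mathcal J$, so \eqref{eq:drift} applies to the first term.

If $z_0,z_1\in G$, then $|\chi(a_1)-\chi(a_0)|\le Cs\,\one_{\{z_1\in B\}}$. Since $sA=4\Lambda$, \eqref{eq:onG} bounds the second term by $C\Lambda^2\pi_\omega(B)/s+o(1)$. As $\chi=1$ outside $B$, we conclude that for large $d$,
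\begin{equation}\label{eq:Vbar}
\E\big[\bar V\,\one_{G\setminus B}\big]\le C\mathcal E,\qquad\text{where}\quad \mathcal E:=\frac1\Lambda+\frac{\pi_\omega(B)}{s}.
\end{equation}

By \eqref{eq:phi} and $v^2\le3V$, both $|r^i(x_k)|$ and $|r^i(y_k)|$ are at most $C(V_k^i+1/\Lambda)$. On $G\setminus B$ we also have $q_k^i\le s|r^i(y_k)|$. Let $\bar r$ be the average of the $r^i$. Using \eqref{eq:Vbar} on $G\setminus B$ and \eqref{eq:onG} on $G\cap B$, we get
\begin{equation}\label{eq:rbar}
\E\big[s|\bar r(x_k)|+s|\bar r(y_k)|+Q_k\big]\le Cs\mathcal E .
\end{equation}

\medskip\noindent\emph{Step 5: the position of the piston.}
Let $\bar x$ be the average of $x^1,\dots,x^n$, and consider the affine function
\[
\Xi(x)=u(x)-u_*-s\bar J(s\bar x-\omega)=(1+sJ\bar J)(u(x)-u_*)-s^2\bar J\,\bar r(x).
\]
It is chosen so that the floor forces in \eqref{eq:part} and \eqref{eq:pist} cancel. At every state,
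\[
\Xi(x_{k+1})=\Xi(y_k)-s^2\big[(1+J\bar J)(u_k-u_*)-\bar Js\,\bar r(y_k)-(j+\bar J)Q_k\big]+\xi',
\]
where $\xi'$ is a centered Gaussian with variance at most $C/n$. This is an AGD step for the scalar function $\lambda t^2/2$, with
\[
\lambda=s^2(1+J\bar J)/(1+sJ\bar J)\in[s^2,1],
\]
and with a gradient error of at most $Cs^2(s|\bar r(y_k)|+Q_k)+|\xi'|$.

Let $V^\Xi\ge s^2\Xi(x_k)^2/2$ be the associated Lyapunov function. Taking stationary expectations in \eqref{eq:sqrt} and using \eqref{eq:rbar} gives $(s/2)\,\E\sqrt{V^\Xi}\le Cs^3\mathcal E+o(1)$. For large $d$ this yields $\E|\Xi(x_k)|\le Cs\mathcal E$, and hence
\begin{equation}\label{eq:a}
\E|a_k-u_*|\le Cs\mathcal E .
\end{equation}

On $G\setminus B$, \eqref{eq:split} and \eqref{eq:phi} give
\[
S/n\le C\big(|a_k-u_*|/s+\bar V_k+1/\Lambda\big).
\]
On $G\cap B$ we have $S/n\le16/s$. Combining these bounds with \eqref{eq:Vbar} and \eqref{eq:a} gives $\E[S]\le Cn\mathcal E$ for large $d$. \qed

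\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
Since $A=\sqrt{\ell\kappa}\le\kappa$, the lower bound follows from Corollary~\ref{cor:risk} for every fixed $\ell\in(0,1]$. For the upper bound, let $\ell<1$, and let $f$ be any function in the class, with $x_*=0$ and $f(0)=0$.

\emph{A lower bound on the mean.} Let $g_k=\nabla f(y_k)$. The identities \eqref{eq:incr} and \eqref{eq:virial} hold in vector form. By convexity and \eqref{eq:incr}, the conditional expected increment of $f(y_k)+\|v_k\|^2/2$ is at least
\[
\frac d2-\eta\|v_k\|^2+\frac12\|\eta v_k+g_k\|^2-(1+\beta)\langle g_k,\eta v_k+g_k\rangle\ \ge\ \frac d2-\eta\|v_k\|^2-2\|g_k\|^2 .
\]
At stationarity $\E\langle x_k,v_k\rangle=\E\|v_k\|^2/2$, so \eqref{eq:virial} gives
\[
\eta\,\E\|v_k\|^2=2s\,\E\langle x_k,g_k\rangle\le2\E[S]+\E\|g_k\|^2 .
\]
Hence $d/2\le2\E[S]+3\E\|g_k\|^2$. Moreover $\|\nabla f(y_k-g_k)\|\ge(1-\ell)\|g_k\|$. By Jensen's inequality and smoothness,
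\[
\E[S]\ge\E f(y_k-g_k)\ge\tfrac12(1-\ell)^2\,\E\|g_k\|^2 .
\]
It follows that $\E[S]\ge(1-\ell)^2d/16$.

\emph{Upper bounds on EV@R.} Put $H=8d/s$ and $R=H/\E[S]$. By Lemma~\ref{lem:stat} and the bound just proved,
\[
2\le R\le\frac{128}{(1-\ell)^2s}=\frac{128\sqrt\kappa}{(1-\ell)^2\sqrt\ell}.
\]
Taking $t=s/4$ in the definition of EV@R gives $\evar[S]\le H$ for $d\ge\log(1/\zeta)$.

Next take $t=(\log R)/H$, which is at most $s/4$ for large $d$. Treating the cases $S\le H$ and $S>H$ separately,
\[
e^{tS}\le1+RS/H+R\,e^{s(S-H)/4}.
\]
Thus $\E[e^{tS}]\le2+Re^{-d}\le3$ for large $d$. The two choices of $t$ give
\[
\frac{\evar[S]}{\E[S]}\le\min\Big\{R,\ \frac{R}{\log R}\log\frac3\zeta\Big\}.
\]
On the above range of $R$ we have $R/\log R\le C_\ell\sqrt\kappa/\log\kappa$ for $\kappa\ge\kappa_\ell$. Finally, $\log(3/\zeta)\le3\log(1/\zeta)$ for $\zeta\le1/2$. \qed

\end{document}
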